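# Splitting a Stochastic Panel into Common and Idiosyncratic Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic panel is an array that is exchangeable across individuals and stationary over time. It is the data generating process behind Instrumented Principal Component Analysis (IPCA). We ask whether every such panel is a fixed function of a stationary common shock and independent stationary idiosyncratic shocks. The Aldous–Hoover theorem says yes when dates are independent. We find the exact mixing rate up to which the answer remains yes: a rate $e^{-b(g)}$ for finite groups of individuals guarantees a representation if and only if $\sum_g 1/b(g)<\infty$. When the sum converges, mixing of four individuals is enough, fixed effects are allowed, and the idiosyncratic shocks can be taken i.i.d. When it diverges, as it does for every exponential rate, there is a one-factor IPCA model whose common component cannot be explained, even in part, by any stationary factor model with loadings independent across individuals.

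## 1 Introduction

Large panels are modeled in two ways. The first starts from shocks. There is a stationary common process $Z$, there are stationary individual processes $U_1,U_2,\dots$ that are i.i.d. and independent of $Z$, and

$$X_{i,t}=F(Z_t,U_{i,t}). \tag{1}$$

The state spaces are unrestricted, so (1) accommodates fixed effects, independently evolving loadings, and infinitely many leads and lags.

The second way starts from symmetry. Kelly, Pruitt, and Su (2019, henceforth KPS) build the asymptotic theory of IPCA on a *stochastic panel*, an array that is exchangeable in $i$, stationary in $t$, and jointly ergodic. Every array of the form (1) is exchangeable and stationary. We ask about the converse: **does every stochastic panel come from common and idiosyncratic shocks?**

De Finetti's theorem makes individuals i.i.d. given the common information, but that yields (1) only with a function $F$ that changes with the date. If dates are independent, Aldous (1981) and Hoover (1979) give

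$$X_{i,t}=F(A_i,Z_t,\varepsilon_{i,t}), \tag{2}$$

with i.i.d. fixed effects $A_i$ and i.i.d. shocks $\varepsilon_{i,t}$. Under serial dependence, Chiang, Hansen, and Sasaki (2022) and Hounyo and Lin (2026) adopt versions of (2) as an assumption. Yap (2026) observes that independent autoregressions already violate it. His example is covered once shocks from other dates may enter:

$$X_{i,t}=F(A_i,Z_t,\dots,\varepsilon_{i,t-1},\varepsilon_{i,t},\varepsilon_{i,t+1},\dots). \tag{3}$$

This is still a special case of (1). We show that (1) and (3) have the same mixing threshold, and we locate it.

**Representation:** Let $\alpha_4(g)$ be the strong mixing coefficient of four individuals across a gap of $g$ dates. Theorem 1 shows that (3) holds whenever

$$\sum_{g\ge0}\frac{1}{\log(1/\alpha_4(g))}<\infty. \tag{4}$$

The state space is arbitrary, and (4) does not condition on the common information. The closest earlier result is Thouvenot's (1975) relative Bernoulli theory, which characterizes splitting through the conditional law given that information. Our final coding step follows Shields's (1979) almost block independence method.[1]

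**Failure:** Theorem 2 shows that the rate in (4) cannot be weakened, even if we ask only for (1), assume $\beta$-mixing, and assume it for every finite group. Thus the rate $\exp\{-g(\log g)^{1.01}\}$ guarantees a representation, while $\exp\{-g\log g\}$ does not.

The closest earlier negative result is Benzoni's (2023) theory of confined extensions (see also Benzoni, Roy, and de la Rue 2024). It gives extensions of a specified base that do not embed in the product of that base with an independent system. Here the base $Z$ may be chosen freely. The main new work is to make the obstruction compatible with every mixing rate on the divergent side of (4).

**Factor Models:** KPS compare instrumented loadings with loadings that follow latent processes. Section 5 shows that the two approaches can describe entirely different panels when the latent processes are independent across individuals. In a one-factor IPCA model with faster than exponential mixing, no such latent model explains any of the common component, whatever its number of factors.

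The threshold concerns rates, so a particular slowly mixing panel may well have a representation. The representation (3) uses leads as well as lags. The mixing bound in Theorem 2 starts at a lag that depends on the group size, and we do not treat bounds that are uniform in the group size.

[1] For a single finite-state series, Martin and Strittmatter showed that sufficiently fast strong mixing implies the Bernoulli property; see Bradley (2005, Section 2.7). Our obstruction is specific to panels. In the counterexample every finite group is $\beta$-mixing, hence Bernoulli by Friedman and Ornstein (1970).

## 2 The Data Generating Process

### 2.1 Stochastic Panel

Let $X=(X_{i,t})_{i\ge1,t\in\mathbb Z}$ take values in a standard Borel space. Write $X_i$ for the history of individual $i$ and $\theta$ for the time shift. Following KPS, $X$ is a *stochastic panel* if

1. its law is invariant under permutations of the histories;
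2. its law is invariant under applying $\theta$ to all histories;
3. events invariant under both the time shift and the cross-sectional shift are trivial.[2]

By de Finetti's theorem, the histories are i.i.d. given a random law $P$ on path space. This law generates the common information, $\mathfrak F^{[\mathrm{ts}]}$ in the notation of KPS. The shifted law $\theta P$ has the same distribution as $P$, and shift-invariant functions of $P$ are constant.

We say that $X$ has a *shock representation* if it has the law of an array (1). It has an *i.i.d. shock representation* if it has the law of an array (3), where $Z$ is stationary, the $A_i$ are i.i.d., the $\varepsilon_{i,t}$ are i.i.d. uniform, and the three families are independent.

[2] We extend time to $\mathbb Z$, which stationarity always permits, and we read exchangeability as applying to whole histories.

### 2.2 Mixing and Fixed Effects

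Let $\alpha_N(g)$ and $\beta_N(g)$ be the usual strong mixing and absolute regularity coefficients between

$$\sigma(X_{i,t}:i\le N,\ t\le0)\quad\text{and}\quad\sigma(X_{i,t}:i\le N,\ t>g).$$

Thus $\beta_N(g)$ is the total variation distance between the joint law and the product of its marginals, and $\alpha_N\le\beta_N$. A past variable and a future variable, each bounded by one, have covariance at most $4\alpha_N(g)$ in absolute value.

Fixed effects prevent mixing, so we allow them to be conditioned out. Let $A_i$ be any time-invariant component of $X_{i,t}$, possibly trivial. Latent fixed effects can be appended to $X$. In Section 3, $\alpha_4(g)$ denotes the essential supremum of the coefficient computed conditionally on $A_1,\dots,A_4$.

The law $\nu$ of $A_i$ under $P$ is a shift-invariant function of $P$, hence constant. So the $A_i$ are i.i.d. and independent of $P$. Disintegrate $P=\int P_a\,\nu(da)$ and put $Q=P_{A_1}$. Since $(\theta P)_{A_1}=\theta Q$ almost surely, $\theta Q$ has the same distribution as $Q$.

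### 2.3 Two Tools

**Lemma 1 (Four-Individual Identity).** *Let $Y_1,\dots,Y_4$ be i.i.d. given a $\sigma$-field $\mathfrak G$. For a bounded function $u$, put $\Delta u=(u(Y_1)-u(Y_2))(u(Y_3)-u(Y_4))$. Then $\mathbb E[\Delta u\mid\mathfrak G]=0$ and*

$$\mathbb E[\Delta u\,\Delta v\mid\mathfrak G]=4\,\mathrm{Cov}(u(Y_1),v(Y_1)\mid\mathfrak G)^2.$$

*Proof.* The two pairs are conditionally independent. Each difference has conditional mean zero, and $(u(Y_1)-u(Y_2))(v(Y_1)-v(Y_2))$ has conditional mean twice the conditional covariance. □

The second tool is a family of stationary partitions of time. Attach i.i.d. uniform variables $V_t$ to the boundaries between dates $t$ and $t+1$. Let $\mathcal P(p)$ be the partition of $\mathbb Z$ into intervals obtained by cutting wherever $V_t\le p$. These partitions become coarser as $p$ decreases.

The block containing a given date has length $n$ with probability $np^2(1-p)^{n-1}$. Given that a boundary is uncut, the block spanning it has length $n$ with probability $(n-1)p^2(1-p)^{n-2}$.

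If $\zeta_t\ge0$ is jointly stationary with $V$, and $I$ is the block containing $0$, then

$$\mathbb E\Big[\frac1{|I|}\sum_{t\in I}\zeta_t\Big]=\mathbb E\zeta_0. \tag{5}$$

This follows by writing the left side as a sum over $t\in\mathbb Z$ and shifting the $t$th term by $-t$.

## 3 Representation

### 3.1 From Observed to Conditional Dependence

**Lemma 2 (Conditional Covariances).** *If the path event $B$ depends on dates $t\le0$ and $B'$ depends on dates $t>g$, then*

$$\mathbb E\big(Q(B\cap B')-Q(B)Q(B')\big)^2\le\alpha_4(g).$$

*Proof.* Without fixed effects, apply Lemma 1 to $1_B$ and $1_{B'}$ with $\mathfrak G=\sigma(P)$, and use $|\mathrm{Cov}(\Delta1_B,\Delta1_{B'})|\le4\alpha_4(g)$.

In general, regard $\psi(a)=(P_a(B),P_a(B'),P_a(B\cap B'))$ as a point in the separable space of $[0,1]^3$-valued functions of $P$, with the $L^1$ metric. The covariance of $\Delta1_B$ and $\Delta1_{B'}$ given $A_1=a_1,\dots,A_4=a_4$ has the form $\Phi(\psi(a_1),\dots,\psi(a_4))$. The function $\Phi$ is built from expectations of polynomials in bounded arguments, so it is continuous.

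The bound $|\Phi|\le4\alpha_4(g)$ holds almost everywhere for the fourfold product of the law of $\psi(A_1)$. It therefore holds on the support of that product, which contains $(\psi(a),\dots,\psi(a))$ for $\nu$-almost every $a$. At such a point Lemma 1 gives $\Phi=4\mathbb E(P_a(B\cap B')-P_a(B)P_a(B'))^2$. Integrate over $a$. □

### 3.2 The Cost of Cutting a History

Identify the state space with a Borel subset of $[0,1]$. For two laws on $[0,1]^I$, with $I$ a finite interval, let $d$ be the minimum over couplings of $\mathbb E\sum_{t\in I}|y_t-y'_t|$. A superscript $I$ denotes a marginal. Put

$$\mathcal P_j=\mathcal P(2^{-j}),\qquad Q_j=\bigotimes_{I\in\mathcal P_j}Q^I,$$

with $V$ independent of $Q$. Under $Q_j$, an individual's history restarts independently at every cut.

Loosely, two stretches of length $n$ have $e^{O(n)}$ possible discretized values. By Lemma 2 they are nearly independent under $Q$ once they are separated by a gap $g$ with $\log(1/\alpha_4(g))$ of order $n$. A cut at scale $n$ therefore disturbs a fraction $g/n$ of the dates. Condition (4) says that these fractions are summable over dyadic scales. Appendix A gives the rigorous proof.

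**Proposition 1 (Sparse Cuts Are Cheap).** *Assume (4), and let $I_k$ be the block of $\mathcal P_k$ containing $0$. Then*

$$\lim_{j\to\infty}\ \sup_{k>j}\ \mathbb E\big[d(Q^{I_k},Q_j^{I_k})/|I_k|\big]=0.$$

### 3.3 The Result

**Theorem 1 (Representation).** *A stochastic panel that satisfies (4), with the convention $1/\infty=0$, has an i.i.d. shock representation with $Z_t=\theta^tP$.*

*Proof.* Choose $j_1<j_2<\cdots$ so that the supremum in Proposition 1 is at most $2^{-s}$ for $j=j_s$. Let $\varepsilon=(\varepsilon_t)$ be i.i.d. uniform and independent of $Q$. Split each $\varepsilon_t$ into independent uniforms $V_t,\varepsilon^{(1)}_t,\varepsilon^{(2)}_t,\dots$.

On each block $I\in\mathcal P_{j_1}$, draw $Y^{(1)}$ from $Q^I$, using $\varepsilon^{(1)}$ at the first date of $I$. Suppose that $Y^{(s)}$ has law $Q_{j_s}$ given $(Q,V)$. On each block $I\in\mathcal P_{j_{s+1}}$, draw $Y^{(s+1)}$ from its conditional law given $Y^{(s)}$ under a $d$-optimal coupling of $Q^I_{j_s}$ and $Q^I$. Use $\varepsilon^{(s+1)}$ at the first date of $I$ for this draw.

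For a continuous cost on a compact metric space, optimal couplings can be selected measurably in their marginals (Villani 2009, Corollary 5.22). We use one selection for each block length, so the procedure commutes with $\theta$.

Different blocks remain conditionally independent, so $Y^{(s+1)}$ has conditional law $Q_{j_{s+1}}$. By (5), $\mathbb E|Y_t^{(s+1)}-Y_t^{(s)}|\le2^{-s}$. Hence $Y_t^{(s)}$ converges almost surely to a limit $Y_t=G(\theta^tQ,\theta^t\varepsilon)$, with $G$ measurable. Every finite interval eventually lies in a single block, so $Y$ has conditional law $Q$.

Now take independent copies $\varepsilon_i$ of $\varepsilon$ and form the array $G((\theta^tP)_{A_i},\theta^t\varepsilon_i)$. Given $P$ and the fixed effects, its histories are independent with laws $P_{A_i}$. It therefore has the law of $X$. □

## 4 Failure of Representation

Throughout this section $b$ is positive and nondecreasing, with $\sum_g1/b(g)=\infty$. There are no fixed effects.

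We construct a binary panel whose common information is a random system of parity checks. Each individual is an independent uniform solution of the system. The checks will be numerous enough to leave an individual no entropy. Each new set of checks can be satisfied by changing any one of many short stretches of dates, and this is what preserves fast mixing.

### 4.1 Construction

**Lemma 3 (Tuning).** *Put $b_j^*=\max\{b(2^{j+2}),2^j\}$. There are an infinite set $\mathcal L$ of positive integers, called levels, integers $1\le r_j\le2^j$, and nondecreasing reals $n_j\in[2^{j+1},j^32^j]$, for $j\in\mathcal L$, with the following properties. Writing $m_j=\lfloor n_j/2^j\rfloor$ and $\delta_j=r_j/n_j$, as $j\to\infty$ in $\mathcal L$,*

*(a) $r_j\to\infty$, $m_j\to\infty$, and $r_j/2^j\to0$;*

*(b) $r_jm_j/b_j^*\to\infty$;*

*(c) $\sum_j\delta_j=\infty$ and $\sum_{j/2<k\le j}\delta_k\to0$.*

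The proof is in Appendix B.1. Sums over levels run over $\mathcal L$.

The common randomness consists of the $V_t$ and independent uniform seeds $\xi_{j,t}$. A *window of level $j$* is a block of $\mathcal P(1/n_j)$. Any two windows are nested or disjoint. We assign linear equations over $\mathbb F_2$, called checks, to windows in increasing order of level.

Let $W$ have level $j$. Let $D\subset\mathbb F_2^W$ be the solution space of the checks of all lower-level windows inside $W$. If $n_j\le|W|\le2n_j$, divide $W$ from left to right into *cells* of length $2^j$, with the last cell absorbing the remainder. There are at least $m_j\ge2$ cells, each shorter than $2^{j+1}$. Let $D_J$ be the subspace of $D$ that vanishes outside cell $J$.

Call $W$ *active* if it meets the length condition and $\dim D_J\ge2r_j$ for every cell. Inactive windows receive no checks. For an active window, use the seed $\xi_{j,\min W}$ to draw independent linear maps $\phi_J:\mathbb F_2^J\to\mathbb F_2^{r_j}$, each uniform among the maps with $\phi_J(D_J)=\mathbb F_2^{r_j}$. The $r_j$ checks of $W$ are

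$$\phi_W(x):=\sum_J\phi_J(x_J)=0.$$

Two properties follow directly.

- **Locality.** Whether an interval is an active window of level $j$, and its checks if so, depend only on the $V_t$ at its internal and end boundaries and on its seeds of level at most $j$.
- **Repair.** For any cell $J$ of an active $W$, adding an element of $D_J$ to $x$ can give $\phi_W(x)$ any value. This changes no other check of the same or a lower level. In particular, the checks are linearly independent.

Let $C\subset\mathbb F_2^{\mathbb Z}$ be the compact group of solutions to all checks, and let $P$ be its Haar measure. Given the common randomness, draw $X_1,X_2,\dots$ independently from $P$. This array is exchangeable and stationary. It is ergodic by the next result.

### 4.2 Mixing and Entropy

**Proposition 2 (Finite Groups Mix Fast).** *For every $N$, we have $\beta_N(g)\le e^{-b(g)}$ for all large $g$. Moreover, each $X_{i,t}$ is a fair coin given $P$.*

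**Proposition 3 (No Idiosyncratic Entropy).** *$H(X_{1,1},\dots,X_{1,T}\mid P)=o(T)$.*

The proofs are in Appendices B.3 and B.4. The rationale is as follows. A window that straddles a gap has no effect outside the gap if one of its cells fits inside. Otherwise its effect on a finite group is of order $2^{-r_jm_j/4}$, which Lemma 3(b) makes negligible. Meanwhile, as long as entropy remains, level $j$ removes an amount of order $\delta_j$ per date, and these amounts have an infinite sum.

### 4.3 The Result

The entropy step in the next proof is a classical argument in the style of Pinsker, and its conclusion is a form of Benzoni's confinement. Lemma 1 then lets us condition on any enlargement of the common information.

**Proposition 4 (Independence from Idiosyncratic Processes).** *Let $X$ be the panel above. Let $U$ be any array on the same probability space whose histories $U_1,U_2,\dots$ are independent. Suppose that $(X,U)$ is stationary, and that the pairs $(X_i,U_i)$ are i.i.d. given a $\sigma$-field $\mathfrak G$. Then $X$ is independent of $U$, and $X_1$ is independent of $U_1$ given $\mathfrak G$.*

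*Proof.* Conditional laws given $\mathfrak G$ are limits of cross-sectional empirical laws. That of $X_i$ is therefore $P$, and that of $U_i$ is constant. So $U$ is independent of $\mathfrak G$.

Fix $N$ and $p$, and put $Y_t=(X_{i,t+s})_{i\le N,|s|\le p}$. Let $M_t$ be a fixed finite-valued function of $(\theta^tU_1,\dots,\theta^tU_N)$. Fix $k$, and write $\mathbf Y=(Y_k,Y_{2k},\dots,Y_{nk})$ and $\mathbf M=(M_k,M_{2k},\dots,M_{nk})$. Since $\mathbf M$ is independent of $\mathfrak G$, Proposition 3 bounds the mutual information:

$$\mathcal I(\mathbf Y;\mathbf M)\le\mathcal I(\mathbf Y;\mathbf M\mid\mathfrak G)\le H(\mathbf Y\mid\mathfrak G)=o(n).$$

The chain rule and stationarity give

$$\mathcal I(\mathbf Y;\mathbf M)\ge n\big[H(Y_0\mid Y_t,\ t\le-k)-H(Y_0\mid M_0)\big].$$

Hence $H(Y_0\mid M_0)\ge H(Y_0\mid Y_t,\ t\le-k)$ for every $k$. A mixing process has a trivial tail, so by Proposition 2 the right side tends to $H(Y_0)$. Thus $Y_0$ and $M_0$ are independent. Since $N$, $p$ and $M_0$ were arbitrary, $X$ and $U$ are independent.

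Finally, apply Lemma 1 to bounded functions $u(X_i)$ and $v(U_i)$:

$$4\,\mathbb E\big[\mathrm{Cov}(u(X_1),v(U_1)\mid\mathfrak G)^2\big]=\mathbb E\Delta u\cdot\mathbb E\Delta v=0.\qquad□$$

**Theorem 2 (No Representation).** *If $b$ is positive and nondecreasing and $\sum_g1/b(g)=\infty$, there is a binary stochastic panel with no shock representation such that, for every $N$, $\beta_N(g)\le e^{-b(g)}$ for all large $g$.*

*Proof.* Suppose the panel above satisfied (1). Apply Proposition 4 with $\mathfrak G=\sigma(Z)$. Then $X_{1,0}$ is a function of $(Z,U_1)$ and is independent of $U_1$ given $Z$, so it is a function of $Z$. But it is a fair coin given $Z$, by Proposition 2. □

The two theorems combine into the threshold.

**Corollary 1 (Exact Threshold).** *For any positive nondecreasing $b$, the following are equivalent.*

1. *$\sum_g1/b(g)<\infty$.*
2. *Every stochastic panel with $\alpha_4(g)=O(e^{-b(g)})$ has an i.i.d. shock representation.*
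3. *Every binary stochastic panel with $\beta_N(g)=O(e^{-b(g)})$ for each $N$ has a shock representation.*

## 5 Applications

### 5.1 Instrumented versus Independent Loadings

Take $X$ from Theorem 2. Let $f_t$ and $\mu_{i,t}$ be i.i.d. standard normal and independent of $X$, and put

$$c_{i,t}=(-1)^{X_{i,t}},\qquad x_{i,t}=c_{i,t}f_t+\mu_{i,t}.$$

This is an IPCA model with one factor, one instrument, and $\Gamma=1$. The instrument is bounded, has constant second moment, and is independent of the errors. Every finite group mixes at the rate in Theorem 2. The IPCA estimate $N^{-1}\sum_ic_{i,t}x_{i,t}$ recovers $f_t$ at rate $\sqrt N$.

**Corollary 2 (Independent Loadings Explain Nothing).** *Let $\ell_{i,t}$ and $\tilde f_t$ be loadings and factors of any finite dimension such that $(c_{i,t},f_t,\ell_{i,t},\tilde f_t)$ is exchangeable in $i$ and stationary in $t$. If the histories $\ell_1,\ell_2,\dots$ are independent, then*

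$$\mathbb E(c_{i,t}f_t-\ell_{i,t}^\top\tilde f_t)^2=\mathbb E(c_{i,t}f_t)^2+\mathbb E(\ell_{i,t}^\top\tilde f_t)^2.$$

*So the best such approximation to the common component is zero.*

*Proof.* Let $\mathfrak G$ be the common information of the joint array, which includes $f$ and $\tilde f$. By Propositions 2 and 4, $c_{i,t}$ is a fair sign given $(\mathfrak G,\ell_i)$. Expand the square conditionally. □

### 5.2 Heterogeneous Adjustment Bands

Without mixing assumptions, failure occurs in a much simpler model. Represent a firm's position in its adjustment band by a point on the unit circle, in the spirit of Caplin and Spulber (1987). Let a common shock move firms at different speeds:

$$z_{i,t}=z_{i,t-1}\exp(\mathrm iA_if_t).$$

Here the $f_t$ are standard normal, the $A_i$ are uniform on $[1,2]$, the $z_{i,0}$ are uniform on the circle, and all are independent. The array $(A_i,f_t,z_{i,t})$ is a stochastic panel whose common information is generated by $f$.

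**Proposition 5 (Heterogeneous Bands).** *This panel has no shock representation.*

The proof is in Appendix C. Heterogeneity is essential. If all $A_i$ equal a constant $a$, the panel has the law of one with $z_{i,t}=u_i\zeta_t$, where $\zeta_t=\zeta_{t-1}e^{\mathrm iaf_t}$ is stationary and the $u_i$ are i.i.d. uniform on the circle.

# Appendix

## A Proof of Proposition 1

Divide $[0,1]$ into $q$ equal bins. Let $d_q$ be the minimum over couplings of the expected number of dates at which two paths lie in different bins. It satisfies the triangle inequality, is subadditive over products, and does not increase under taking marginals. Also $d\le d_q+|I|/q$. It is therefore enough to prove the proposition for $d_q$, with $q$ fixed.

**One cut.** Put

$$w(n)=\mathbb E\,d_q\big(Q^{(-n,n]},\,Q^{(-n,0]}\otimes Q^{(0,n]}\big).$$

By stationarity, $w(n)$ bounds the expected cost of any single cut in any interval of length at most $n$.

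Let $b(g)=\log(1/\alpha_4(g))$, $\kappa=4\log q+2$, and $g_n=\#\{g\ge0:b(g)<\kappa n\}$. Since $b$ is nondecreasing, $b(g_n)\ge\kappa n$.

If $g_n\ge n$, couple the paths to agree on $(-n,0]$, which gives $w(n)\le g_n$. Otherwise, consider the two binned laws on $(-n,0]\cup(g_n,n]$. They have at most $q^{2n}$ atoms. By Lemma 2, their expected total variation distance is at most $\frac12q^{2n}e^{-\kappa n/2}=\frac12e^{-n}$. A maximal coupling gives $w(n)\le g_n+ne^{-n}$.

In both cases $w(n)\le g_n+1$. Moreover,

$$\sum_{n\ge1}\frac{g_n}{n^2}=\sum_{g\ge0}\ \sum_{n>b(g)/\kappa}\frac1{n^2}\le2\kappa\sum_{g\ge0}\frac1{b(g)}<\infty.$$

So $\sum_nw(n)/n^2<\infty$.

**Many cuts.** If $2^{-l}<V_t\le2^{1-l}$, let $\tau_t=w(n)$, where $n$ is the length of the block of $\mathcal P_l$ that spans boundary $t$. Then

$$\mathbb E\tau_0=\sum_{l\ge1}\sum_{n\ge2}2^{-3l}(n-1)(1-2^{-l})^{n-2}w(n)\le4\sum_nn\,w(n)\sum_l2^{-3l}e^{-n2^{-l}}.$$

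The inner sum is $O(n^{-3})$, so $\mathbb E\tau_0<\infty$.

Condition on $V$. Pass from $Q^{I_k}$ to $Q_j^{I_k}$ by inserting the cuts of $\mathcal P_j$ in increasing order of $V_t$. Each insertion splits an interval contained in the block that defines $\tau_t$, so its expected cost is at most $\tau_t$. By the triangle inequality and (5),

$$\mathbb E\big[d_q(Q^{I_k},Q_j^{I_k})/|I_k|\big]\le\mathbb E\big[\tau_0\,1\{V_0\le2^{-j}\}\big].$$

The right side does not depend on $k$ and tends to zero. □

## B Proofs for Section 4

### B.1 Proof of Lemma 3

For all $j\ge1$, put $a_j=2^j/b_j^*\le1$. Cauchy condensation gives $\sum_ja_j=\infty$. Define

$$\eta_j=\Big(1+\sum_{k=1}^ja_k\Big)^{-1/3},\qquad r_j=\lceil\eta_j2^j\rceil,\qquad n_j=b_j^*/\eta_j^2.$$

Then $\eta_j\downarrow0$, $\eta_j\ge(j+1)^{-1/3}$, and $n_j$ is nondecreasing. Since $n_j/2^j\ge\eta_j^{-2}$, part (a) holds. Since $r_jm_j\ge b_j^*/(2\eta_j)$, part (b) holds. Also $a_j\eta_j^3\le\delta_j\le2a_j\eta_j^3$. Hence $\delta_j\to0$, and $\sum_j\delta_j=\infty$ by the Abel–Dini theorem.

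Discard every $j$ with $a_j<j^{-2}$, and the finitely many with $j<3$ or $m_j<2$. This removes a finite total of $\delta_j$. The remaining $j$ satisfy $2^{j+1}\le n_j\le j^32^j$.

Let $\sigma_p$ be the total of the remaining $\delta_j$ over $2^p\le j<2^{p+1}$. Since $\sum_p\sigma_p=\infty$, we can choose $0\le\sigma'_p\le\sigma_p$ with $\sigma'_p\to0$ and $\sum_p\sigma'_p=\infty$. In each range, keep levels until their total first reaches $\sigma'_p$. The kept totals tend to zero and have an infinite sum. Since $(j/2,j]$ meets at most two ranges, (c) follows. □

### B.2 The Effect of One Window

The following is a Fourier calculation of the kind used for random linear codes.

**Lemma 4 (One Window Is Nearly Invisible).** *Let $W$ have $m$ cells, and let $D\subset\mathbb F_2^W$ be a subspace with $\dim D_J\ge2r$ for every cell. Draw $\phi_W$ with values in $\mathbb F_2^r$ as in Section 4.1. Let $\pi$ be uniform on $D^N$, and let $\pi'$ be the average over $\phi_W$ of the uniform law on $(D\cap\ker\phi_W)^N$. If $r\ge2N+4$ and $m\ge8N$, then*

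$$\|\pi-\pi'\|_{TV}\le2^{1-rm/4}.$$

*Proof.* Since $\phi_W(D)=\mathbb F_2^r$, the density of $\pi'$ with respect to $\pi$ at $x=(x_1,\dots,x_N)$ is

$$h(x)=2^{rN}\Pr\{\phi_W(x_i)=0\ \forall i\}=\sum_{\chi\in(\mathbb F_2^r)^N}\ \prod_J\mathbb E(-1)^{\sum_i\langle\chi_i,\phi_J(x_{i,J})\rangle}.$$

The term $\chi=0$ equals one. Call a cell *good* if $x_{1,J},\dots,x_{N,J}$ are linearly independent.

Consider a good cell and $\chi\ne0$. The factor for this cell would be zero if $\phi_J$ were uniform among all linear maps. Such a map fails to be onto on $D_J$ with probability $p\le2^r2^{-2r}$. After conditioning on being onto, the factor is therefore at most $p/(1-p)\le2^{1-r}$ in absolute value. If at least half the cells are good, then

$$|h(x)-1|\le2^{rN+(1-r)m/2}\le2^{-rm/4}.$$

To sample from $\pi$, we may draw a uniform point of $D^N$ and then add an independent uniform element of $D_J^N$ in each cell. Given the first draw, the cells are independent. In each cell, a nonzero linear combination of the $x_{i,J}$ vanishes with probability at most $2^{-2r}$, so the cell is bad with probability at most $2^{N-2r}$. More than half the cells are thus bad with probability at most $2^m2^{(N-2r)m/2}\le2^{-rm/4}$.

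The claim follows from $\|\pi-\pi'\|_{TV}=\int(1-h)_+\,d\pi$. □

### B.3 Proof of Proposition 2

Fix $g\ge1$ and put $s=\lceil g/2\rceil$. Let $W_j$ be the level-$j$ window containing $s$. Let $C^{(0)}$ solve the checks of all windows that do not contain $s$. Let $C^{(j)}$ solve these together with the checks of $W_k$ for $k\le j$.

Then $C^{(j)}\downarrow C$. By compactness, the projection of $C^{(j)}$ on any finite set of dates eventually equals that of $C$. The finite-dimensional marginals of the Haar measures therefore converge.

Draw $N$ independent uniform elements of $C^{(j)}$, and let $\pi_j$ be their unconditional joint law on the dates outside $(0,g]$.

**Step 1: the starting law.** The group $C^{(0)}$ is the product of a group on dates $t<s$, a free coordinate at $s$, and a group on dates $t>s$. By Locality, the left and right groups depend on disjoint sets of independent variables. So past and future are independent under $\pi_0$.

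**Step 2: adding a window.** We have $C^{(j)}=C^{(j-1)}$ unless $j\in\mathcal L$ and $W_j$ is active. A window not containing $s$ is either disjoint from $W_j$, or lies inside it and has a lower level. So in the active case

$$C^{(j-1)}=D\times D',\qquad C^{(j)}=(D\cap\ker\phi_{W_j})\times D', \tag{6}$$

where $D$ is the space used to construct the checks of $W_j$, and $D'$ lives on the other dates.

**Step 3: low levels.** By Repair, the two groups in (6) have the same projection on the complement of any one cell. If $2^{j+2}\le g$, the cell containing $s$ lies inside $(0,g]$. Hence $\pi_j=\pi_{j-1}$.

**Step 4: high levels.** Condition on $V$ and on every seed except $\xi_{j,\min W_j}$. By Locality, this determines $D$, $D'$, and whether $W_j$ is active. It leaves $\phi_{W_j}$ with the law in Lemma 4. For $j$ large, depending on $N$, that lemma and Lemma 3(a) give

$$\|\pi_j-\pi_{j-1}\|_{TV}\le2^{1-r_jm_j/4}.$$

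**Step 5: summation.** Total variation is lower semicontinuous under convergence of finite-dimensional marginals. Also, a law within distance $\epsilon$ of a product law is within $3\epsilon$ of the product of its own marginals. For large $g$, Lemma 3(b) therefore gives

$$\beta_N(g)\le3\sum_{2^{j+2}>g}2^{1-r_jm_j/4}\le3\sum_{2^{j+2}>g}e^{-2b_j^*}\le3e^{-b(g)}\sum_{2^{j+2}>g}e^{-2^j}\le e^{-b(g)}.$$

For the fair coin claim, use in (6) a cell that does not contain $s$. By induction, every $C^{(j)}$ projects onto $\mathbb F_2$ at date $s$, and hence so does $C$. Stationarity gives the same at every date. □

### B.4 Proof of Proposition 3

Let $\lambda_k(t)=r_k/|W|$ if the level-$k$ window $W$ containing $t$ is active, and zero otherwise. When nonzero, it lies in $[\delta_k/2,\delta_k]$. Put

$$\Lambda_j(t)=\sum_{k\le j}\lambda_k(t),\qquad\rho_j=\mathbb E\Lambda_j(0),\qquad R_j=\sum_{k\le j}r_k=o(2^j).$$

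At each level, at most two windows meet an interval $I$ without lying inside it. Among the checks of level at most $j$, it follows that

$$\#\{\text{checks whose window lies in }I\}\ge\sum_{t\in I}\Lambda_j(t)-2R_j, \tag{7}$$

$$\#\{\text{checks whose window meets }I\}\le\sum_{t\in I}\Lambda_j(t)+2R_j. \tag{8}$$

The entropy in the proposition, in bits, is the expected dimension of the projection of $C$ on $[1,T]$. The checks are linearly independent, so (7) bounds it by $T(1-\rho_j)+2R_j$ for every $j$. In particular $\rho_j\le1$, and it remains to show that $\rho_j\to1$.

Suppose instead that $\rho_j\le1-3\epsilon$ for all $j$ and some $\epsilon>0$. Take a large level $j$, and put $k=\lfloor j/2\rfloor$.

The variable $\Lambda_k(t)$ is at most $j$. By Locality, it depends only on variables within distance $3j^32^{j/2}$ of $t$. Its average over an interval of length $2^{j-1}$ therefore has variance $O(j^52^{-j/2})$.

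Tile $\mathbb Z$ with fixed intervals of length $2^{j-1}$. Only $O(j^3)$ tiles meet $[-2n_j,2n_j]$. By Chebyshev's inequality, with probability $1-O(j^82^{-j/2})$ the average of $\Lambda_k$ is at most $1-2\epsilon$ on all of them.

On this event, suppose that the level-$j$ window containing $0$ has length in $[n_j,2n_j]$. Each of its cells $J$ contains one of these tiles, say $I$. A sequence supported in $I$ belongs to $D_J$ as soon as it satisfies the lower-level checks whose windows meet $I$. By (8) and Lemma 3(a) and (c), for large $j$,

$$\dim D_J\ge2^{j-1}\Big(2\epsilon-\sum_{j/2<l<j}\delta_l\Big)-2R_j\ge\epsilon2^{j-1}\ge2r_j.$$

So the window is active.

The probability of the length condition tends to $\int_1^2xe^{-x}dx>0.3$. Hence $\mathbb E\lambda_j(0)\ge\delta_j/8$ for all large levels. Since $\sum_j\delta_j=\infty$, this contradicts $\rho_j\le1$. □

## C Proof of Proposition 5

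Suppose that $(A_i,f_t,z_{i,t})=F(Z_t,U_{i,t})$. Let $Z'$ be a copy of $Z$ independent of $(Z,U)$, and let primed variables be generated from $(Z',U)$.

Individuals 1 and 2 are independent given $Z$ and have the same $f$. So $f$ is a function of $Z$, and $f$ and $f'$ are independent. Consider the stationary sequence

$$\Psi_t=z_{1,t}\,\overline{z_{2,t}}\;\overline{z'_{1,t}}\,z'_{2,t}.$$

Let $v(u)$ be the last coordinate of $F(\cdot,u)$, viewed as a unit vector in the separable space $L^2(Z_0)$. Then

$$\mathbb E\Psi_0=\mathbb E\,|\langle v(U_{1,0}),v(U_{2,0})\rangle|^2>0,$$

because two i.i.d. elements of a separable space are within distance $1$ of each other with positive probability.

On the other hand, $\Psi_t=\Psi_0e^{\mathrm i\langle a,S_t\rangle}$. Here $S_t=\sum_{s=1}^t(f_s,f'_s)$ is a planar Gaussian random walk, and $a=(A_1-A_2,A'_2-A'_1)$ is almost surely nonzero. We claim that, for every compact set $\mathcal K\subset\mathbb R^2\setminus\{0\}$,

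$$\sup_{a\in\mathcal K}\Big|\frac1T\sum_{t=1}^Te^{\mathrm i\langle a,S_t\rangle}\Big|\xrightarrow{p}0. \tag{9}$$

For fixed $a$, put $\zeta_t=e^{\mathrm i\langle a,S_t\rangle}$ and $\kappa=e^{-|a|^2/2}$. The variables $\zeta_t-\kappa\zeta_{t-1}$ are bounded martingale differences, with sum $(1-\kappa)\sum_{t=1}^T\zeta_t+O(1)$. By Azuma's inequality, the average in (9) exceeds any given $\epsilon$ with probability exponentially small in $T$, uniformly over $a\in\mathcal K$. Take a union bound over a $1/T$-net of $\mathcal K$ with $O(T^2)$ points. The average has Lipschitz constant at most $T^{-1}\sum_t|S_t|=O_p(\sqrt T)$, so (9) follows.

Thus $T^{-1}\sum_{t=1}^T\Psi_t\to0$ in probability. Bounded convergence and stationarity give $\mathbb E\Psi_0=0$, a contradiction. □
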